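# Process Flexibility and Inventory under Recurring Disruptions: Sharp High-Service Asymptotics for Sparse Networks of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a firm that uses process flexibility and replenishable inventory against recurring plant disruptions, and that schedules production without foresight. Capacities and demands are driven by finite Markov chains. We consider networks with bounded degrees and data, local dependence, spare capacity on average, and no product immune to shortage. We prove that the least inventory cost that keeps the rate of lost sales per product below $\delta$ equals the value of a static two-stage robust problem, up to a relative error that vanishes as $\delta\to0$ *uniformly in the number of products*. The robust problem is a linear program with linearly many constraints, and an explicit policy attains its value asymptotically.

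Two sharp results follow for balanced systems with equal constant demands and identical, independent plants with exponential up and down times. First, for every fixed $K$, the $K$-chain is asymptotically optimal among all designs with as many links, once the number of products exceeds an explicit constant. Second, in large systems the best mix of links and inventory costs an explicit constant times $\sqrt{\log(1/\delta)}$ per product, while either strategy alone costs at least order $\log(1/\delta)$.

**Keywords:** supply chain disruption, process flexibility, inventory, robust optimization, large deviations

## 1 Introduction

A firm with many plants faces disruptions continually. One plant fails while another is being repaired, and stock consumed in one episode must be rebuilt before the next. The firm has to decide what to make without knowing which plant will fail next or when a failed plant will return.

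Planning models usually set this timing aside. Simchi-Levi, Wang and Wei (2015) combine process flexibility and inventory in a two-stage robust model. Inventory is placed, one scenario is revealed in full, and production is then scheduled. They ask how much inventory a flexibility design needs and where it should be held. They obtain formulas for symmetric $K$-chains and use numerical experiments to relate the robust model to a one-period stochastic model.

We take up their problem for a firm that operates indefinitely, and ask two questions. (i) Can a static robust model give the right inventory for a large network that is run in real time? (ii) If so, which design is best, and how much is gained by combining flexibility with inventory?

### 1.1 Static Plans and Recurring Disruptions

There are two reasons to doubt a static plan. The first is foresight. Flexibility lets the firm choose whose inventory to consume during a disruption, and a later disruption can make that choice look wrong.

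The second is size. In a large network some products are always running low. A plant that helps one of them neglects its other products, which then call on further plants. Backup capacity on which the static plan relies may therefore be busy when it is needed. We show that in sparse networks, at high service levels, neither effect costs anything to first order.

### 1.2 Overview and Summary of Results

Let $N$ be the number of products, $\delta$ the allowed rate of lost sales per product, and $L=\log(1/\delta)$. Throughout, production is divisible and changeovers are free.

**Exactness of the Robust Model.** In §2 we construct an uncertainty set from the laws of the disruptions and demands. Under Assumption 1, which requires sparsity, bounded data, spare capacity and exposure of every product, the robust model with this set gives the optimal long-run inventory cost with relative error $O(L^{-1/3}\log L)$. The bound does not depend on $N$ or on the shape of the network. Products and plants may differ, and disruptions may be locally correlated. In §3 we reduce the model to $O(N)$ constraints and give a policy that attains the bound.

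**Total Inventory Levels.** In §4 there are $N$ products with unit demand and $N$ independent plants with capacity $c$, failure rate $\lambda$ and repair rate $\mu$. Utilization is fixed and below one. For fixed $K$ and $N$ above an explicit constant, the $K$-chain needs
$$
(1+o(1))\,\frac{L}{K\left(\mu-\frac{\lambda}{cK-1}\right)}
$$
units per product as $\delta\to0$. No design with at most $KN$ links needs less, to first order.

**Value of the Hybrid Strategy.** In the same system, let a link cost $f$ and a unit of inventory cost $h$ per unit time. As $\delta\to0$ with $N/L\to\infty$, the least cost per product is $(2+o(1))\sqrt{fhL/\mu}$. Flexibility alone and inventory alone each cost at least order $L$.

**Inventory Allocation Strategy.** Simchi-Levi et al. observe that flexibility can move inventory toward products with low demand variability. For $K$-chains with two alternating product types, we show that this reversal brings no first-order saving in the dynamic model at high service levels.

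### 1.3 Related Literature

Sparse flexibility designs go back to Jordan and Graves (1995). In one-period models, Chen et al. (2015) show that expanders need far fewer links than $K$-chains. Li et al. (2026) prove that random regular graphs attain the optimal degree to leading order. Our conclusion about chains is different because inventory carries capacity across time. Tsitsiklis and Xu (2017) and Shi et al. (2019) study sparse designs in dynamic systems, with delay or backlog as the objective.

Inventory control for one unreliable machine is classical (Bielecki and Kumar 1988). Glasserman (1997) and Bertsimas and Paschalidis (2001) set base stocks using tail exponents. The exponent for a single pool of two-state sources is due to Anick et al. (1982), and formula (7) below is a form of it. That pool size and buffer size multiply in the exponent is known from many-source asymptotics (Botvich and Duffield 1995). Our contribution on the hybrid strategy is the sharp optimum over all designs and policies.

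The closest work concerns schedulers with optimal overflow exponents: Stolyar and Ramanan (2001), Stolyar (2008), and Venkataramanan and Lin (2010). For a fixed number of queues, these papers show that an online rule can match a bound given by constant-rate scenarios. We do not claim that principle as new, and we borrow from this literature the use of a smoothed maximum as a potential.

Those limits fix the network before raising the service level. They do not cover a network with $N\gg1/\delta$, and §4.4 shows that a fixed-network limit can then give the wrong answer. Our main theorem is uniform in $N$ and has an explicit error rate. Its proof combines the potential with a count of connected sets in space and time, in the spirit of witness arguments in load balancing (e.g., Vöcking 2003). Our scheduling step uses the quadratic balancing of Fujishige (1980). Deriving uncertainty sets from probability laws follows the program of Bandi and Bertsimas (2012).

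## 2 Model

There are $M$ plants and $N$ products. A design $\mathcal F$ is a set of links $(i,j)$, each allowing plant $i$ to make product $j$. For a set $A$ of products, $P(A)$ is the set of plants linked to at least one of them. For a vector $y$, write $y(A)=\sum_{j\in A}y_j$.

Time is continuous. Uncertainty comes from finitely many independent, irreducible, finite-state Markov chains, called *sources*. Each capacity rate $C_i(t)$ and each demand rate $D_j(t)$ is a function of the current state of one source. A source may drive several plants and products, as a regional event would. A constant rate has its own one-state source. The stationary means are $\bar c_i$ and $\bar d_j$. Plants with no links or zero mean capacity are deleted.

### 2.1 Dynamic Inventory Problem

A policy chooses finite initial inventories and production rates $x_{ij}(t)\ge0$ on the links, with $\sum_jx_{ij}(t)\le C_i(t)$. It may use the past and present states of the sources, and independent randomization. Inventory evolves as
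$$
I_j(t)=I_j(0)+\int_0^t\Big(\sum_i x_{ij}-D_j\Big)+R_j(t).
$$
Here $R_j$, the cumulative lost sales, is the least nondecreasing process starting at zero that keeps $I_j\ge0$. With holding costs $h_j$, the firm solves
$$
\textbf{Problem-DM:}\qquad
\begin{aligned}
\mathrm{OPT}(\delta)=\inf\ &\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^H\sum_jh_jI_j(t)\,dt\\
\text{s.t. }&\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_jR_j(H)\le\delta N .
\end{aligned}
$$

For a weight vector $v=(v^D,v^C)\in\mathbb R^N\times\mathbb R^M$, define
$$
Z_v(t)=\sum_jv^D_jD_j(t)-\sum_iv^C_iC_i(t),\qquad
\Lambda(v)=\lim_{t\to\infty}\frac1t\log\mathbb E\exp\int_0^tZ_v .
$$
Let $v_A=(\mathbf 1_A,\mathbf 1_{P(A)})$, so that $Z_{v_A}$ is the demand of $A$ minus all capacity that can serve it. The *risk exponent* of a nonempty set $A$ is
$$
\theta(A)=\sup\{\theta\ge0:\Lambda(\theta v_A)\le0\}.
$$
It may be infinite, and we set $1/\infty=0$.

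**Assumption 1.** The following hold for a constant $\Gamma\ge1$.

- (a) *Sparsity.* Each plant and each product has at most $\Gamma$ links. Each source drives at most $\Gamma$ plants and products in total.
- (b) *Bounded data.* Each source has at most $\Gamma$ states. Nonzero transition rates and all holding costs lie in $[1/\Gamma,\Gamma]$. Capacity and demand rates lie in $[0,\Gamma]$.
- (c) *Spare capacity.* $\bar c(P(A))-\bar d(A)\ge|A|/\Gamma$ for every $A$.
- (d) *Exposure.* $\theta(\{j\})\le\Gamma$ for every $j$.

Condition (c) concerns only long-run means. Condition (d) excludes products that are immune to shortage. It holds, after enlarging $\Gamma$, if demand rates are bounded away from zero and all plants of each product can be down together.

In §§2–3 and their proofs, Assumption 1 is in force and all constants depend only on $\Gamma$. The constant $\kappa$ may change between statements. We write $X(t)$ for the states of the sources, $\mathbb E_t$ for expectation given the history at time $t$, and $\bar Z_v$ for the stationary mean of $Z_v$. Proofs are in Appendix A.

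**Lemma 1.** *The function $\Lambda$ is convex, differentiable and additive over sources. There is a constant $B\ge1$ such that the following hold whenever $\|v\|_\infty\le\Gamma$ and $v$ has at most $k$ nonzero entries.*

*(i) For some $\phi>0$ with $\max\phi/\min\phi\le e^{Bk}$, the process $\phi(X(t))\exp(\int_0^tZ_v-t\Lambda(v))$ is a martingale. In particular,*
$$
\mathbb E_t\exp\int_t^{t+\tau}Z_v\le\exp\big(Bk+\tau\Lambda(v)\big).
$$

*(ii) $\Lambda(\theta v)\le\theta\bar Z_v+Bk\theta^2$ for $0\le\theta\le1$.*

Set $\theta_0=1/(2B\Gamma(\Gamma+1))$. The vector $v_A$ has at most $(\Gamma+1)|A|$ nonzero entries, so (ii) and condition (c) give
$$
\Lambda(\theta_0v_A)\le-\frac{\theta_0|A|}{2\Gamma},\qquad\text{and hence}\qquad\theta(A)\ge\theta_0. \tag{1}
$$

### 2.2 Robust Model and Choice of Uncertainty Set

Given inventories $s$, total capacities $c$ and total demands $d$, the least shortage in the two-stage model is
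$$
\Pi(\mathcal F,s,c,d)=\max_A\big[d(A)-s(A)-c(P(A))\big],
$$
where $A$ may be empty (Simchi-Levi et al. 2015, Lemma 2). We keep this shortage function and choose a new uncertainty set. For rate vectors $(c,d)$, let
$$
J(c,d)=\sup_v\{v^D\cdot d-v^C\cdot c-\Lambda(v)\}
$$
be the large deviations cost of sustaining those rates for one unit of time. Define
$$
\mathcal U_L=\{(Tc,Td):\ T\ge0,\ J(c,d)<\infty,\ T\,J(c,d)\le L\}.
$$
This set contains short severe events and long mild ones. Unlike the sets of Simchi-Levi et al., it puts capacity and demand under one budget. The worst-case model is
$$
\textbf{Problem-WM:}\qquad\min_{s\ge0}\ \sum_jh_js_j\quad\text{s.t.}\quad\Pi(\mathcal F,s,c,d)=0\quad\forall(c,d)\in\mathcal U_L .
$$

**Proposition 1.** *A vector $s$ is feasible for Problem-WM if and only if $y=s/L$ is feasible for*
$$
V=\min\Big\{\sum_jh_jy_j:\ y(A)\ge1/\theta(A)\ \text{ for all }A\ne\emptyset\Big\}. \tag{2}
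$$
*In particular, Problem-WM has value $LV$.*

In the time-to-survive language of Simchi-Levi et al., Problem-WM requires the firm to survive each constant-rate scenario $(c,d)$ for a time $L/J(c,d)$.

### 2.3 Exactness of the Robust Model

**Theorem 1.** *There are $\kappa,\delta_0>0$, depending only on $\Gamma$, such that every system satisfying Assumption 1 obeys*
$$
LV-\kappa N\log L\ \le\ \mathrm{OPT}(\delta)\ \le\ LV+\kappa NL^{2/3}\log L
$$
*for all $\delta\le\delta_0$. The policy of §3.2 achieves the upper bound and keeps the loss rate of every individual product at most $\delta$.*

The singleton constraints give $V\ge N/\Gamma^2$. Hence $\mathrm{OPT}(\delta)/(LV)=1+O(L^{-1/3}\log L)$, with no condition relating $N$ to $\delta$.

## 3 Computational Algorithm

### 3.1 Inventory Levels

Program (2) has $2^N-1$ constraints, but few are needed. Call two products *adjacent* if some source affects both, through their demands or their plants. Products that share a plant are adjacent, and each product has at most $(\Gamma+1)\Gamma^2$ neighbors. Call $A$ *essential* if it is connected, $|A|\le\Gamma/\theta_0$, and $\theta(A)\le\Gamma$.

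**Lemma 2.** *There are at most $\kappa N$ essential sets, and their constraints imply all constraints of (2). Every optimal solution satisfies $1/\Gamma\le y_j\le1/\theta_0$.*

Each required exponent is the positive root of a convex function of one variable. That function is a sum of leading eigenvalues of matrices of size at most $\Gamma$.

### 3.2 Production Policy

Take an optimal solution $y$ of (2) and a scale $b$. Set base stocks $s_j=by_j$, start with $I_j(0)=s_j$, and divide time into periods of length $\tau=b^{1/3}$.

At the start of period $n=0,1,\dots$, observe the shortfalls $z_j(n)=s_j-I_j(n\tau)$. Choose shares $a_{ij}(n)\ge0$ on the links, summing to one at each plant, to minimize $\sum_js_jw_j(n)^2$, where
$$
w_j(n)=\frac{z_j(n)+\tau\bar d_j-\tau\sum_ia_{ij}(n)\bar c_i}{s_j}.
$$
Break ties by taking the shares of least Euclidean norm. The number $w_j(n)$ is the fraction of the base stock that is projected to be missing at the end of the period. During the period, plant $i$ makes product $j$ at rate $a_{ij}(n)C_i(t)$, cut back only as needed to keep $I_j\le s_j$. We call this the *balancing policy*.

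For use in §4.2, we analyze it in a slightly wider setting. In the *$q$-fold system*, each source is replaced by $q$ independent copies and each rate by its average over the copies. The vector $y$ is still computed from the original system, which is the case $q=1$.

**Proposition 2.** *There are constants $\kappa$ and $b_0$ such that the following holds for all $b\ge b_0$ and all integers $q\ge1$. Under the balancing policy in the $q$-fold system, any given product loses sales in any given period with probability at most*
$$
\exp\big(-q(b-\kappa b^{2/3}\log b)\big).
$$

The proof traces a stockout backward through neighboring products that were low on stock. Spare capacity makes a large trace very unlikely. On a small trace, a smoothed maximum of the shortfalls converts the constraints of (2) into the sharp exponent. The number of traces of a given size is bounded independently of $N$.

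## 4 Analysis for $K$-Chain Designs

The *reference system* has $M=N$, constant unit demands and unit holding costs. Plants fail independently at rate $\lambda>0$ and are repaired at rate $\mu>0$. A working plant has capacity $c$ and a failed plant has none. We assume $c\mu/(\lambda+\mu)>1$ and keep $c,\lambda,\mu$ fixed in all limits. In the $K$-chain, plant $i$ makes products $i,\dots,i+K-1$ modulo $N$. Define
$$
\theta_K=K\Big(\mu-\frac{\lambda}{cK-1}\Big).
$$
Since $c>1+\lambda/\mu$, we have $(K-1)\mu<\theta_K<K\mu$.

### 4.1 Total Inventory and Optimality of the $K$-Chain

**Theorem 2.** *Fix an integer $K\ge1$ in the reference system. As $\delta\to0$, uniformly over $N\ge\theta_K/\theta_1$:*

*(i) the $K$-chain has $\mathrm{OPT}(\delta)=(1+o(1))NL/\theta_K$;*

*(ii) every design with at most $KN$ links has $\mathrm{OPT}(\delta)\ge(1-o(1))NL/\theta_K$, uniformly over such designs.*

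The competing designs in (ii) may be irregular and may have unbounded degrees.

**Example.** Let $\mu=1$ and $\lambda=0.1$. The table lists the leading coefficient $1/\theta_K$.

| Capacity $c$ | Utilization | Dedicated | 2-chain | 3-chain | 4-chain |
|---|---|---|---|---|---|
| 1.25 | 88.0% | 1.667 | 0.536 | 0.346 | 0.256 |
| 1.12 | 98.2% | 6.000 | 0.544 | 0.348 | 0.257 |

The second link removes almost all dependence of the coefficient on utilization. The third still reduces it by about a third. This agrees with the observation of Simchi-Levi et al. that flexibility beyond the 2-chain is valuable under disruption.

### 4.2 Value of the Hybrid Strategy

Now let the firm choose the design as well. It pays $f>0$ per link and $h>0$ per unit of inventory, both per unit time, and must meet the service constraint of Problem-DM.

**Theorem 3.** *In the reference system, fix $f$ and $h$, and let $\delta\to0$ with $N/L\to\infty$. The least total cost over all designs and policies is*
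$$
(2+o(1))\,N\sqrt{fhL/\mu}.
$$
*With the dedicated design, the least cost is $(1+o(1))hNL/\theta_1$. With no inventory, the cost is at least $fNL/\log(1+\mu/\lambda)$.*

A product with $k$ plants and $s$ units of stock runs out if all $k$ plants stay down for a time $s$. Once they are down, this has probability $e^{-k\mu s}$. Links and inventory thus multiply in the exponent while their costs add. The theorem shows that this limit is attainable to first order, although the firm has only one plant per product.

### 4.3 Inventory Allocation Strategy

Consider a $K$-chain with $N$ even and unit holding costs that satisfies Assumption 1. Every plant and product has its own source, and the plants are identically distributed. Odd products share one demand law and even products share another.

Let $\Lambda_o(\theta)$ and $\Lambda_e(\theta)$ be the values of $\Lambda$ when weight $\theta$ is put on a single odd or even demand. Suppose that odd products are more variable, in the sense that $\Lambda_o\ge\Lambda_e$ on $[0,\infty)$. This holds, for example, if the means are equal and the odd fluctuations are a scaled-up copy of the even ones.

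**Proposition 3.** *In this system, (2) has an optimal solution with a common value $y_o$ on odd products, a common value $y_e$ on even products, and $y_o\ge y_e$.*

By Theorem 1, favoring the low variability products therefore gives no first-order saving as $\delta\to0$. This does not contradict the flipping effect of Simchi-Levi et al., which concerns a single period. There, stock of a product with low realized demand goes unused. Here it is kept for later.

### 4.4 A Network with a Hub

Theorem 1 fails without a bound on degrees. Add to the dedicated reference system one more identical plant, linked to every product. A set of $t$ products has $t+1$ plants, so (7) and (8) below give $V=N/\theta_2$. For each fixed $N$, Theorem 1 gives $\mathrm{OPT}(\delta)\sim NL/\theta_2$.

Suppose instead that $N\ge c/\delta$. Take any feasible policy and discard the hub's output. This raises no inventory and adds at most $c\le\delta N$ to the total loss rate. The result is a policy for the dedicated design with allowance $2\delta$. By Theorem 2,
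$$
\mathrm{OPT}(\delta)\ge(1-o(1))NL/\theta_1 .
$$
Since $\theta_2>2\theta_1$, the fixed-network limit understates the required inventory by a factor of more than two.

## 5 Conclusion

Under Assumption 1, the two-stage robust model with uncertainty set $\mathcal U_L$ solves the real-time, infinite-horizon inventory problem to first order at high service levels, whatever the size of the network. In the reference system, $K$-chains are asymptotically optimal, and combining flexibility with inventory reduces the cost per product from order $L$ to order $\sqrt L$.

The results are asymptotic, and we have not optimized the constants. The error bounds deteriorate as spare capacity vanishes. Finite Markov sources allow phase-type recovery times but exclude heavy-tailed ones. The true order of the second term in Theorem 1 remains open.

## Appendix

## A Theoretical Proofs

### A.1 Proof of Lemma 1

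The process $Z_v$ is a sum of contributions from at most $k$ sources. Consider one, with generator $Q$. Its contribution is a function $\zeta$ of its state, with $|\zeta|\le\Gamma^3$.

By the Perron–Frobenius theorem, $Q+\operatorname{diag}\zeta$ has a simple leading eigenvalue $\gamma$ with a positive eigenvector $\phi$. The Feynman–Kac formula shows that $\phi(X(t))\exp(\int_0^t\zeta-\gamma t)$ is a martingale. Hence $\gamma$ is this source's contribution to $\Lambda(v)$.

The eigenvalue and the normalized eigenvector depend smoothly on $(Q,\zeta)$. By condition (b), the admissible pairs form a finite union of compact sets. Thus $\log(\max\phi/\min\phi)$ is uniformly bounded. So is the second derivative, for $\theta\in[0,1]$, of the leading eigenvalue of $Q+\theta\operatorname{diag}\zeta$. At $\theta=0$ this eigenvalue is zero and its derivative is the stationary mean of $\zeta$.

Multiplying the martingales of the independent sources gives (i) and additivity. Taylor's theorem gives (ii). Finally, $\Lambda$ is convex as a limit of convex functions. $\square$

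### A.2 Proof of Proposition 1

By the formula for $\Pi$, it suffices to show that
$$
\sup_{(c,d)\in\mathcal U_L}\big[d(A)-c(P(A))\big]=L/\theta(A)
$$
for every nonempty $A$. If $\theta>0$ and $\Lambda(\theta v_A)\le0$, then $\theta[d(A)-c(P(A))]\le J(c,d)$ for all rate vectors. Multiplying by $T$ proves the upper bound. If $\theta(A)=\infty$, it is attained at $T=0$.

Otherwise put $\theta=\theta(A)$, so that $\Lambda(\theta v_A)=0$, and let $(d,-c)=\nabla\Lambda(\theta v_A)$. The supremum defining $J(c,d)$ is then attained at $\theta v_A$, so
$$
J(c,d)=\theta\,[d(A)-c(P(A))].
$$
The bracket is the derivative of $t\mapsto\Lambda(tv_A)$ at $\theta$. It is positive by (1) and convexity. Taking $T=L/J(c,d)$ attains the bound. $\square$

### A.3 Proof of Lemma 2

A graph with degrees at most $\Delta\ge1$ has at most $\Delta^{2k}$ connected $k$-vertex sets through a given vertex, since each is traced by a walk around a spanning tree. This bounds the number of essential sets.

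Suppose $y$ satisfies the essential constraints. Singletons are essential, so $y_j\ge1/\Gamma$. If $|A|>\Gamma/\theta_0$, then $y(A)\ge1/\theta_0\ge1/\theta(A)$. If $\theta(A)>\Gamma$, then $y(A)\ge1/\Gamma\ge1/\theta(A)$. Thus all connected sets are covered.

The components $A_l$ of any other set $A$ have disjoint plants and sources. Hence $\Lambda(\theta v_A)=\sum_l\Lambda(\theta v_{A_l})$ and $\theta(A)\ge\min_l\theta(A_l)$. The constraint for $A$ follows from that of one component.

Finally, by (1), any coordinate above $1/\theta_0$ can be lowered to $1/\theta_0$ without losing feasibility. $\square$

### A.4 Proof of Proposition 2

Throughout, $b$ is large in terms of $\Gamma$. Independence of the $q$ copies and Lemma 1 give
$$
\mathbb E_t\exp\Big(q\int_t^{t+\tau}Z_v\Big)\le\exp\big(q[Bk+\tau\Lambda(v)]\big) \tag{3}
$$
whenever $v$ is known at time $t$ and satisfies the conditions of that lemma. Here $\Lambda$ refers to the original system.

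**Step 1: properties of the policy.** Moving a share of plant $i$ from product $j$ to product $k$ changes the objective at rate $2\tau\bar c_i(w_j-w_k)$. This gives the *priority property*: a plant gives positive shares only to those of its products with the largest $w(n)$.

Define the realized and planned net demands in period $n$, and their difference:
$$
\xi_k(n)=\int_{n\tau}^{(n+1)\tau}\Big(D_k-\sum_ia_{ik}(n)C_i\Big),\qquad
\bar\xi_k(n)=\tau\Big(\bar d_k-\sum_ia_{ik}(n)\bar c_i\Big),\qquad e_k=\xi_k-\bar\xi_k .
$$
Then $s_kw_k(n)=z_k(n)+\bar\xi_k(n)$ and $|\xi_k|,|\bar\xi_k|\le\Gamma^2\tau$. Put $\rho=\Gamma^3\tau/b$, so that $\Gamma^2\tau\le\rho s_k$ for every $k$.

Call $k$ *low* in period $n$ if $w_k(n)>2\rho$. In that case $z_k(n)>\Gamma^2\tau$. Hence $n\ge1$, and the inventory of $k$ stayed below $s_k$ throughout period $n-1$. Its production was therefore not cut back. Lost sales only reduce the shortfall, so
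$$
z_k(n)\le z_k(n-1)+\xi_k(n-1)=s_kw_k(n-1)+e_k(n-1)\qquad\text{if }k\text{ is low in period }n. \tag{4}
$$

**Step 2: the trace of a stockout.** Suppose product $j$ loses sales in period $n_0$. Then $z_j(n_0)/s_j\ge1-\rho$ and $w_j(n_0)\ge1-2\rho$, so $j$ is low.

Let $S_{n_0}$ be the connected component of $j$ among the products that are low in period $n_0$. Going backward, let $S_{n-1}$ be the union of those components of the low products in period $n-1$ that meet $S_n$. No product is low in period $0$. Thus $S_n$ is nonempty exactly for $n_1\le n\le n_0$, for some $n_1\ge1$. The *trace* is $S=\{(k,n):k\in S_n\}$. It has two properties.

- (T1) If $k\in S_n$ is low in period $n-1$, then $k\in S_{n-1}$.
- (T2) In period $n$, each plant in $P(S_n)$ gives all its shares to products in $S_n$.

Property (T1) holds by construction. For (T2), the plant is linked to a low product $k\in S_n$. By the priority property, every product it serves is low, and each such product is equal or adjacent to $k$.

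Join $(k,n)$ to $(k,n\pm1)$, and to $(k',n)$ when $k'$ is adjacent to $k$. This graph has bounded degree, and the trace is connected in it. Call a set a *candidate* if it is connected, contains $(j,n_0)$, and uses only periods $1,\dots,n_0$. As in A.3, there are at most $e^{\kappa_1l}$ candidates of size $l$, for a constant $\kappa_1$.

**Step 3: large traces.** Let $G_n=\sum_{k\in S_n}s_k(w_k(n)-2\rho)\ge0$. By (T2) and condition (c),
$$
\sum_{k\in S_n}\bar\xi_k(n)=\tau\big[\bar d(S_n)-\bar c(P(S_n))\big]\le-\tau|S_n|/\Gamma .
$$
Using (4) and then (T1), we obtain
$$
\begin{aligned}
G_n&\le\sum_{k\in S_n}\big[s_k(w_k(n-1)-2\rho)+e_k(n-1)\big]-\tau|S_n|/\Gamma\\
&\le G_{n-1}+\sum_{k\in S_n}e_k(n-1)-\tau|S_n|/\Gamma .
\end{aligned}
$$
Since $G_{n_1-1}=0$ and $G_{n_0}\ge0$, summing gives
$$
e(S):=\sum_{(k,n)\in S}e_k(n-1)\ \ge\ \tau|S|/\Gamma .
$$

Now fix a deterministic candidate $S$, with slices $S_n$. The sum $\sum_{k\in S_n}e_k(n-1)$ is the integral of $Z_v-\bar Z_v$ over period $n-1$, where
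$$
v^D=\mathbf 1_{S_n},\qquad v^C_i=\sum_{k\in S_n}a_{ik}(n-1).
$$
This vector is known at the start of that period. Its entries lie in $[0,1]$, and at most $(\Gamma+1)|S_n|$ are nonzero. Applying (3) and Lemma 1(ii) period by period gives
$$
\mathbb E\,e^{q\theta_0e(S)}\le\exp\big(qB(\Gamma+1)|S|(1+\tau\theta_0^2)\big).
$$
By Markov's inequality and the choice of $\theta_0$,
$$
\mathbb P(S\text{ is the trace})\le\exp\Big(-q|S|\Big[\frac{\theta_0\tau}{2\Gamma}-B(\Gamma+1)\Big]\Big).
$$
Take $b$ so large that $\theta_0\tau/(4\Gamma)\ge B(\Gamma+1)+\kappa_1+1$, and let
$$
m=\lceil4\Gamma b/(\theta_0\tau)\rceil=O(b^{2/3}).
$$
The probability of a stockout whose trace has size above $m$ is then at most
$$
\sum_{l>m}\exp\Big(-ql\Big[\frac{\theta_0\tau}{4\Gamma}+1\Big]\Big)\le e^{-qb}.
$$

**Step 4: small traces.** Fix a candidate $S$ with $|S|\le m$, occupying periods $n_1,\dots,n_0$. Let $\beta=b^{1/3}$. For $r\in\mathbb R^N$ define
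$$
\Phi_n(r)=\frac1\beta\log\Big(\sum_{k\in S_n}y_ke^{\beta r_k}+U_n\Big),\qquad
U_n=e^{4\beta\rho}\sum_{n'>n}y(S_{n'}).
$$
The term $U_n$ pays in advance for products that join later. The function $\Phi_n$ is convex, and its second derivative in a direction $u$ is at most $\beta\|u\|_\infty^2$. Define
$$
g_k(n)=\frac{\mathbf 1\{k\in S_n\}\,e^{\beta w_k(n)}}{\sum_{l\in S_n}y_le^{\beta w_l(n)}+U_n},\qquad
\hat g_i(n)=\max_{k:(i,k)\in\mathcal F}g_k(n),\qquad v(n)=(g(n),\hat g(n)).
$$
Then $\partial_k\Phi_n(w(n))=y_kg_k(n)$ and $\sum_ky_kg_k(n)\le1$. The vector $v(n)$ is defined whether or not $S$ is the trace, and it is known at time $n\tau$. Its entries lie in $[0,\Gamma]$, and at most $(\Gamma+1)|S_n|$ are nonzero.

We claim that $\Lambda(v(n))\le0$. Let $A_t=\{k:g_k(n)>t\}$. Then $P(A_t)=\{i:\hat g_i(n)>t\}$. Integrating over those $t\ge0$ with $A_t\neq\emptyset$,
$$
v(n)=\int y(A_t)\,\frac{v_{A_t}}{y(A_t)}\,dt,\qquad\int y(A_t)\,dt=\sum_ky_kg_k(n)\le1 .
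$$
Thus $v(n)$ is a convex combination of $0$ and vectors $v_A/y(A)$. Feasibility in (2) says that $1/y(A)\le\theta(A)$, so $\Lambda(v_A/y(A))\le0$. Convexity proves the claim. By (3), the variable
$$
Y_S=\sum_{n=n_1}^{n_0-1}\int_{n\tau}^{(n+1)\tau}Z_{v(n)}
\qquad\text{satisfies}\qquad \mathbb E\,e^{qY_S}\le e^{qB(\Gamma+1)m}. \tag{5}
$$

It remains to show that $Y_S$ is large when $S$ is the trace. On that event, (T2) and the priority property give $\sum_ka_{ik}(n)g_k(n)=\hat g_i(n)$ for $i\in P(S_n)$. For other plants both sides vanish. Hence
$$
Y_S=\sum_{n=n_1}^{n_0-1}\sum_kg_k(n)\xi_k(n).
$$

Put $r_k(n)=z_k(n)/s_k$ and $r'_k(n)=r_k(n)+\xi_k(n)/s_k$. Then $\|r'(n)-w(n)\|_\infty\le2\rho$. Expand $\Phi_n$ around $w(n)$, using Taylor's theorem at $r'(n)$ and convexity at $r(n)$. This gives
$$
\Phi_n(r'(n))-\Phi_n(r(n))\le\frac1b\sum_kg_k(n)\xi_k(n)+2\beta\rho^2 .
$$
For $k\in S_{n+1}$, (4) gives $r_k(n+1)\le r'_k(n)$. If in addition $k\notin S_n$, then $k$ is not low in period $n$ by (T1), so $r_k(n+1)\le4\rho$. By the definition of $U_n$,
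$$
\Phi_{n+1}(r(n+1))\le\Phi_n(r'(n)).
$$
The same reasoning gives $r_k(n_1)\le4\rho$ for all $k\in S_{n_1}$. Also $r_j(n_0)\ge1-\rho$. Therefore
$$
\Phi_{n_1}(r(n_1))\le4\rho+\frac{\log(m/\theta_0)}\beta,\qquad
\Phi_{n_0}(r(n_0))\ge1-\rho-\frac{\log\Gamma}\beta .
$$
Telescoping over at most $m$ periods yields
$$
Y_S\ge b\Big(1-5\rho-\frac{\log(\Gamma m/\theta_0)}\beta-2\beta\rho^2m\Big)=b-O(b^{2/3}\log b).
$$

By (5) and Markov's inequality, $S$ is the trace with probability at most $\exp(-q[b-O(b^{2/3}\log b)])$. There are at most $me^{\kappa_1m}=e^{O(b^{2/3})}$ candidates of size at most $m$. Summing over them and adding the bound of Step 3 proves the proposition. $\square$

### A.5 Proof of Theorem 1

We first show that every policy must nearly satisfy each essential constraint on average. Given a horizon $H$ and a window length $T$, write
$$
\bar I_j=\frac1H\,\mathbb E\int_0^HI_j(t)\,dt,\qquad\ell_j=\frac{\mathbb E\,R_j(H+T)}{\delta H}.
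$$
For fixed $T$, a feasible policy has $\limsup_{H\to\infty}\sum_j\ell_j\le N$.

**Lemma 3.** *There is a constant $\kappa$ such that, for small $\delta$ and $T=\kappa L$, every policy, horizon and essential set $A$ satisfy*
$$
\theta(A)\,\bar I(A)\ge L-\kappa\log L-\ell(A). \tag{6}
$$

*Proof.* Write $\theta=\theta(A)\le\Gamma$, $I_A=\sum_{j\in A}I_j$ and $R_A=\sum_{j\in A}R_j$. Since $|A|$ is bounded, the quantity $Bk$ in Lemma 1 is at most a constant $B'$ for the vectors $\theta v_A$ and $\theta_0v_A$.

Condition on the history at time $t$. Let $W(u)=\int_t^{t+u}Z_{v_A}$, and let $\sigma$ be the first $u$ with $W(u)=I_A(t)+1$. The path $W$ is continuous and tends to $-\infty$ almost surely, by condition (c).

Since $\Lambda(\theta v_A)=0$, the process $\phi(X(t+u))e^{\theta W(u)}$ is a martingale. It is bounded up to time $\sigma$ and tends to zero on $\{\sigma=\infty\}$. Optional stopping gives
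$$
\mathbb P_t(\sigma<\infty)\ge e^{-B'}e^{-\theta(I_A(t)+1)}.
$$
Next apply optional stopping to the nonnegative martingale for $\theta_0v_A$. By (1) and $W(\sigma)\ge0$,
$$
\mathbb P_t(T<\sigma<\infty)\le e^{B'}e^{-\theta_0T/(2\Gamma)}\le\delta
$$
when $\kappa$ is large enough.

If $\sigma\le T$, the demand of $A$ in $[t,t+\sigma]$ exceeds its stock plus all eligible capacity by one unit. That unit is lost under any policy. Hence
$$
\mathbb E\,e^{-\theta I_A(t)}\le e^{B'+\Gamma}\big(\mathbb E[R_A(t+T)-R_A(t)]+\delta\big).
$$
Average over $t\in[0,H]$ and use Jensen's inequality:
$$
e^{-\theta\bar I(A)}\le e^{B'+\Gamma}\,\delta\,(T\ell(A)+1).
$$
Since $T\ge1$, we have $\log(T\ell(A)+1)\le\log T+\ell(A)$. Taking logarithms proves (6). $\square$

*Lower bound.* By (6) and (1), the vector
$$
y_j=\frac1L\Big(\bar I_j+\frac{\kappa\log L+\ell_j}{\theta_0}\Big)
$$
satisfies all essential constraints. By Lemma 2 it is feasible for (2). Thus
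$$
LV\le\sum_jh_j\bar I_j+\frac\Gamma{\theta_0}\Big(\kappa N\log L+\sum_j\ell_j\Big).
$$
Letting $H\to\infty$ proves the lower bound.

*Upper bound.* A product loses at most $\Gamma\tau$ units in a period. By Proposition 2 with $q=1$, its loss rate is at most $\Gamma\exp(-b+\kappa b^{2/3}\log b)$. This is at most $\delta$ for some $b=L+O(L^{2/3}\log L)$. The holding cost never exceeds $bV$, and $V\le N\Gamma/\theta_0$. $\square$

### A.6 Proof of Theorem 2

We first compute the exponents. Weight $\theta>0$ on one plant contributes $-\psi$ to $\Lambda$, where $-\psi$ is the leading eigenvalue of
$$
\begin{pmatrix}-\lambda-c\theta&\lambda\\ \mu&-\mu\end{pmatrix}.
$$
Thus $\psi$ is the solution in $(0,\mu)$ of $c\theta=\psi+\lambda\psi/(\mu-\psi)$. If $A$ has $t$ products and $n\ge t$ plants, then $\Lambda(\theta v_A)=t\theta-n\psi$. Solving $t\theta=n\psi$ gives
$$
t\,\theta(A)=\Theta(t,n):=n\Big(\mu-\frac{\lambda t}{cn-t}\Big). \tag{7}
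$$
On $n\ge t$, this function is positive, increasing in $n$ and decreasing in $t$. Also $\Theta(1,K)=\theta_K$.

(i) Let $\eta=\lambda/\mu$, so that $c>1+\eta$. For $n=t+K-1$,
$$
\Theta(t,n)=\mu\cdot\frac{n}{(c-1)n+K-1}\cdot\big[(c-1-\eta)n+(1+\eta)(K-1)\big].
$$
Both factors involving $n$ are positive and nondecreasing. Hence
$$
\Theta(t,t+K-1)\ge\theta_K\qquad\text{for all }t\ge1. \tag{8}
$$
Moreover, $\Theta(t,N)\ge\Theta(N,N)=N\theta_1\ge\theta_K$. The hypothesis on $N$ also gives $N\ge K$, since $\theta_K\ge K\theta_1$.

In the $K$-chain, any $t$ products have at least $\min\{t+K-1,N\}$ plants. Indeed, $P(A)$ is a union of $K$ consecutive shifts of $A$, and each shift adds a plant until all are covered. Therefore $|A|\theta(A)\ge\theta_K$ for all $A$, with equality for singletons. So $y_j=1/\theta_K$ is optimal in (2), and $V=N/\theta_K$. Assumption 1 holds with $\Gamma$ depending only on $K,c,\lambda,\mu$, and Theorem 1 gives (i).

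(ii) Take any design with at most $KN$ links and any feasible policy. Let $k_j$ be the degree of product $j$. A product of degree zero eventually loses all its demand, so the number $N_0$ of such products is at most $\delta N$.

Fix an integer $k^*$. A product with $1\le k_j\le k^*$, together with its plants, forms a system satisfying Assumption 1 with $\Gamma$ depending only on $k^*,c,\lambda,\mu$. The given policy induces a randomized policy for that system. Lemma 3 gives
$$
\bar I_j\ge\frac L{\theta_{k_j}}-\frac{\kappa\log L+\ell_j}{\theta_1}.
$$
If $k_j>k^*$, then $\bar I_j\ge0\ge L/\theta_{k_j}-L/\theta_{k^*}$.

The function
$$
\chi(k)=\frac1{\theta_k}=\frac1{\mu k}\Big(1+\frac\eta{ck-1-\eta}\Big)
$$
is decreasing and convex on $[1,\infty)$, as a product of positive, decreasing, convex functions. Its tangent at $K$ and the link budget give
$$
\sum_{j:k_j\ge1}\chi(k_j)\ge(N-N_0)\chi(K)-|\chi'(K)|KN_0=N/\theta_K-O(\delta N).
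$$
Summing over products and letting $H\to\infty$,
$$
\frac{\mathrm{OPT}(\delta)}{NL}\ge\frac1{\theta_K}-\frac1{\theta_{k^*}}-o(1),
$$
uniformly in $N$ and the design. Let $\delta\to0$ and then $k^*\to\infty$. $\square$

### A.7 Proof of Theorem 3

*Upper bound.* Fix $K\ge2$ and let
$$
q=\Big\lceil K^{-1}\sqrt{hL/(f\mu)}\,\Big\rceil .
$$
Form $N'=\lfloor N/q\rfloor$ groups of $q$ plants and $N'$ groups of $q$ products. Eventually $N'\ge\theta_K/\theta_1$. Arrange the groups in a $K$-chain, with all $q^2$ links between a plant group and each of its product groups. Divide production equally within each product group.

Measured per product, this is the $q$-fold system of the $K$-chain on $N'$ products. Apply Proposition 2 with $y_j=1/\theta_K$. Since $L/q\to\infty$, some $b=(1+o(1))L/q$ keeps every loss rate at most $\delta$. The cost per product is at most
$$
fqK+\frac{hb}{\theta_K}=(1+o(1))\Big(1+\frac{K\mu}{\theta_K}\Big)\sqrt{fhL/\mu}.
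$$

Fewer than $q$ products remain. Give each its own remaining plant and $O(L)$ inventory, which suffices by Theorem 1. Their total cost is $O(L^{3/2})=o(N\sqrt L)$. Finally, $K\mu/\theta_K<K/(K-1)$, and $K$ can be taken arbitrarily large.

*Lower bound.* Here degrees grow with $L$, so we replace Lemma 3 by a direct estimate. Let
$$
p=\frac\lambda{\lambda+\mu},\qquad\gamma=p\big(1-e^{-(\lambda+\mu)}\big),\qquad T=\frac L\mu+c+2 .
$$
Consider a product $j$ of degree $k\ge1$, and condition on the history at time $t$.

Each of its plants is down at time $t+1/k$ with probability at least $p(1-e^{-(\lambda+\mu)/k})\ge\gamma/k$, independently. By then the inventory is at most $I_j(t)+c$. If all $k$ plants are down and stay down for a further time $I_j(t)+c+1$, at least one unit is lost. This happens before $t+T$ if $I_j(t)\le L/\mu$. If instead $I_j(t)>L/\mu$, then $e^{-k\mu I_j(t)}\le\delta$. Hence
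$$
\mathbb E\,e^{-k\mu I_j(t)}\le(k/\gamma)^ke^{k\mu(c+1)}\,\mathbb E[R_j(t+T)-R_j(t)]+\delta .
$$
Averaging as in Lemma 3 gives
$$
k\mu\bar I_j\ge L-k\log(k/\gamma)-k\mu(c+1)-\log T-\ell_j .
$$

For large $H$, all but $2N/\sqrt L$ products have $\ell_j\le\sqrt L$. These have positive degree, since a product of degree zero has $\ell_j\to1/\delta$. If such a product has $k>L^{2/3}$, its links alone cost more than $2\sqrt{fhL/\mu}$ for large $L$. Otherwise $k\bar I_j\ge(1-o(1))L/\mu$, and
$$
fk+h\bar I_j\ge2\sqrt{fhk\bar I_j}\ge(2-o(1))\sqrt{fhL/\mu}.
$$
Summing over products proves the lower bound.

*Pure strategies.* The claim for the dedicated design is Theorem 2 with $K=1$. Without inventory, product $j$ loses its demand whenever all its plants are down. By Jensen's inequality,
$$
\delta N\ge\sum_jp^{k_j}\ge Np^{|\mathcal F|/N}.
$$
Hence $|\mathcal F|\ge NL/\log(1/p)$, and $1/p=1+\mu/\lambda$. $\square$

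### A.8 Proof of Proposition 3

Program (2) is invariant under shifting all labels by two. Averaging an optimal solution over these shifts gives an optimal solution $y$ with values $y_o$ and $y_e$. Suppose $y_o<y_e$. We show that the constant vector with value $\bar y=(y_o+y_e)/2$, which has the same cost, is feasible.

If $A$ has at least as many odd as even products, then
$$
\bar y|A|\ge y(A)\ge1/\theta(A).
$$
Otherwise let $A'$ be the shift of $A$ by one. It has as many plants as $A$, and its numbers of odd and even products are exchanged. Since $\Lambda_o\ge\Lambda_e$, we have $\Lambda(\theta v_{A'})\ge\Lambda(\theta v_A)$ for all $\theta\ge0$. Thus $\theta(A')\le\theta(A)$. The first case applies to $A'$, so
$$
\bar y|A|=\bar y|A'|\ge1/\theta(A')\ge1/\theta(A).\qquad\square
$$
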